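# The Relative Entropy Cost of Learning in Markov Decision Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— A finite Markov decision system is driven by i.i.d. events that the controller sees before acting. If the event distribution $p$ is known, a stationary policy can be used, and the states form a Markov chain. Existing online methods aim at the time averages of this chain. We ask how closely its probability law can be reproduced when $p$ is unknown. Suppose the informed policy is smooth in $p$ and irreducible, and the controller can perturb its transition probabilities in every direction within a fixed support. We construct a controller that attains the informed time averages, and whose first $R$ transitions have relative entropy at most $\frac12\sum_a(\sqrt{\lambda_a}-1)_+^2\log R+O(1)$ from the informed chain. The numbers $\lambda_a$ compare the Fisher information in the states with that in the events. No controller has a smaller coefficient, except on a null set of distributions. When every $\lambda_a\le1$, the relative entropy stays bounded forever.**

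***Index Terms*— Markov decision problems, opportunistic scheduling, universal simulation, Fisher information**

## I. Introduction

We study the frame-based systems of Neely [1]. Frame $r\in\{0,1,2,\ldots\}$ begins in a state $k[r]\in\{1,\ldots,K\}$, with $k[0]$ fixed. An event $\omega[r]\in\Omega$ is revealed, and the controller responds with an action $\alpha[r]\in\mathcal A(k[r],\omega[r])$. Through known functions, these three quantities determine:

1) A frame size $T[r]>0$.
2) Penalties $y_0[r],\ldots,y_L[r]$.
3) The probability $\hat P_{k[r]j}(\omega[r],\alpha[r])$ that the next state is $j$.

The events are i.i.d. with distribution $p$. In this paper $\Omega$ and the action sets are finite. With bars denoting averages over frames, the problem of [1] is:

$$\text{Minimize:}\quad \overline y_0/\overline T \tag{1}$$
$$\text{Subject to:}\quad \overline y_l/\overline T\le c_l\quad\forall l\in\{1,\ldots,L\} \tag{2}$$

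A designer who knows $p$ would use a stationary randomized policy $\beta_p$. The states then form a Markov chain, which we call the *informed chain*. A *universal controller* is any causal, possibly randomized, controller that does not depend on $p$.

The implementation stage of [1] steers the fraction of transitions from $i$ to $j$ toward a target. Correct fractions do not give the correct law. For instance, if there are no events and actions select the next state, that algorithm produces one fixed sequence. Properties such as run lengths and fluctuations of the informed chain need not carry over. How close can a universal controller come to the informed chain itself?

Let $D_R(p)$ be the relative entropy of the controller's law of $(k[0],\ldots,k[R])$ with respect to the informed law. Logarithms are natural. Section II defines information ratios $\lambda_a(p)\ge0$, and the answer is governed by:

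$$\Lambda(p)\triangleq\frac12\sum_a\Big(\sqrt{\lambda_a(p)}-1\Big)_+^2 \tag{3}$$

where $x_+=\max[x,0]$. Let $p$ range over an open set on which the informed policy is smooth and irreducible, with a fixed transition graph (Assumption 1).

- Theorem 1 gives one universal controller, using no training data and no horizon, with $D_R(p)\le\Lambda(p)\log R+O(1)$ for every such $p$. Its time averages equal those of $\beta_p$, so it solves (1)-(2) whenever $\beta_p$ does. This theorem also requires that transition probabilities can be perturbed (Assumption 2).
- Theorem 2 shows that every universal controller has $\limsup_R D_R(p)/\log R\ge\Lambda(p)$ for almost every such $p$.

The intuition for (3) is as follows. In suitable units, the states must respond to a change in $p$ with sensitivity $\sqrt\lambda$. Recent events can supply sensitivity up to 1 at no cost, because their sampling noise can take the place of the chain's own randomness. Any remainder comes from an old estimate with variance $1/r$, which costs $(\sqrt\lambda-1)^2/(2r)$ on frame $r$. The difficulty is that the controller must also act on each event as it arrives, so recent events have already influenced the states.

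Our results concern the law of the states, and not their joint law with the events. The $O(1)$ term depends on $p$ and on the system, and we have not tried to make it small.

### A. Sleep Scheduling Example

A processor is idle (state 1) or busy (state 2). On each frame, one unit of work arrives with unknown probability $\theta\in(0,3/4)$. An idle processor chooses whether to wake up. A busy frame uses one unit of energy, offers $3/2$ units of service, and returns to the idle state. Each state has a fixed frame size. We minimize power subject to offering service at the arrival rate.

The optimal wake-up probability is $q=2\theta/(3-2\theta)$, and the fraction of idle frames is $\pi_1=1-2\theta/3$. Both assumptions hold, and there is a single ratio:

$$\lambda=\frac{\pi_1\,q'(\theta)^2\,\theta(1-\theta)}{q(1-q)}=\frac{6(1-\theta)}{(3-2\theta)(3-4\theta)}$$

For $\theta\le(3-\sqrt3)/4\approx0.317$, our controller stays within bounded relative entropy of the optimal chain for all time. Every universal controller has unbounded relative entropy at almost every heavier load.

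### B. Prior Work on Online Control and Simulation

The algorithms of [1] control time averages. The follow-up [2] couples a virtual system to the actual one and matches their conditional transition probabilities and costs. Neither bounds the distance between path laws. Recent work on implicit communication and covert control [3][4] studies agents that preserve, or stay close to, the behavior of a given policy. Here the policy to be matched depends on an unknown distribution.

The threshold $\lambda=1$ is familiar in simulation without control. Mendo [5] shows that a Fisher information ratio is a lower bound on the expected input count of a fast Bernoulli factory. Sample amplification [6] and universal simulation [7] convert a batch of samples through its sufficient statistics, and Carter [8] compares multinomial and Gaussian experiments. Our urn construction uses these ideas.

Theorem 2 has the form of Rissanen's almost-everywhere coding bound [9], and its proof uses the integration by parts behind the van Trees inequality [10]. Lemma 2 adapts the exchangeability argument of online conformal prediction [11]. Ranks among past samples were used for opportunistic scheduling in [12].

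To our knowledge, the coefficient (3) is new even for i.i.d. target chains, as is its attainment by a controller that must act on every event.

## II. The Informed Chain

### A. Assumptions

A *rule* for state $i$ specifies a distribution $\beta(\cdot|\omega)$ on $\mathcal A(i,\omega)$ for each $\omega$. If the event has distribution $\nu$, the rule produces the transition row $F_i(\nu,\beta)$ with entries:

$$F_{ij}(\nu,\beta)=\sum_{\omega,\alpha}\nu(\omega)\beta(\alpha|\omega)\hat P_{ij}(\omega,\alpha)$$

The policy $\beta_p$ has one rule $\beta_{p,i}$ per state. Its transition matrix $P(p)$ has rows $P_i(p)=F_i(p,\beta_{p,i})$. Let $\mathcal P$ be an open set of strictly positive distributions on $\Omega$.

*Assumption 1:* On $\mathcal P$, the map $p\mapsto\beta_p$ is twice continuously differentiable, $P(p)$ is irreducible, and the support $\mathcal N_i$ of $P_i(p)$ does not depend on $p$.

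Let $\pi(p)$ be the stationary distribution. Call a rule for state $i$ *admissible* if it leads into $\mathcal N_i$ with probability 1 for every event. The informed rules are admissible.

*Assumption 2:* For each $p\in\mathcal P$ and each $i$, every probability vector on $\mathcal N_i$ sufficiently close to $P_i(p)$ equals $F_i(p,\beta)$ for some admissible rule $\beta$.

Assumption 2 holds whenever the action can select any next state in $\mathcal N_i$ regardless of the event, as in the energy-efficient scheduling example of [1]. The penalties may still depend on the event.

*Lemma 1:* Suppose Assumptions 1 and 2 hold, and fix $p\in\mathcal P$. Let $\nu$ and $\tilde p$ be within $\epsilon$ of $p$, and let $q$ be a probability vector on $\mathcal N_i$ within $\epsilon$ of $P_i(p)$. For small $\epsilon$, some admissible rule $\beta$ within $O(\epsilon)$ of $\beta_{\tilde p,i}$ satisfies $F_i(\nu,\beta)=q$.

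*Proof:* Choose admissible rules whose rows under $p$ span a simplex with $P_i(p)$ in its relative interior. For $\nu$ near $p$, mixtures of these rules produce every row in a fixed ball around $P_i(p)$. The row $q_0=F_i(\nu,\beta_{\tilde p,i})$ is within $O(\epsilon)$ of both $q$ and $P_i(p)$. Hence, for a large constant $B$ and small $\epsilon$, the row $q_0+(q-q_0)/(B\epsilon)$ lies in the ball. Mix its rule, with weight $B\epsilon$, into $\beta_{\tilde p,i}$. □

### B. The Information Ratios

In matrix formulas, represent $p$ by all but one of its entries. Represent $P(p)$ by the vector that lists $P_{ij}(p)$ for each $i$ and all but one $j\in\mathcal N_i$. Let $G(p)$ be the Jacobian of this vector, and define:

$$C=\operatorname{diag}(p)-pp^{\mathsf T},\qquad \Sigma=GCG^{\mathsf T},\qquad V=\operatorname{blockdiag}_i\left[\frac{\operatorname{diag}(P_i)-P_iP_i^{\mathsf T}}{\pi_i}\right]$$

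The matrix $V$ is positive definite. Estimating $P(p)$ from $n$ events gives asymptotic covariance $\Sigma/n$. The transition frequencies in $n$ steps of the informed chain have asymptotic covariance $V/n$. Define the $\lambda_a(p)$ as the eigenvalues of $V^{-1/2}\Sigma V^{-1/2}$.

The Fisher information about $p$ per frame is $J_e=C^{-1}$ for the events and $J_s=G^{\mathsf T}V^{-1}G$ for the informed states. The nonzero $\lambda_a$ are therefore the nonzero eigenvalues of $J_e^{-1}J_s$.

## III. Online Implementation

All rules in this section are admissible.

### A. The Bag

We first show how to act on events while keeping their empirical distribution independent of the states. Consider a run of frames starting from a fixed state. A *bag* initially holds a fixed number of i.i.d. samples from $p$, independent of the coming events. On frame $r$:

- Add $\omega[r]$ to the bag. Let $\nu[r]$ be the bag's empirical distribution.
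- Receive a *command* $q[r]$. This is a probability vector determined by the states so far.
- Select a rule $\beta$ with $F_{k[r]}(\nu[r],\beta)=q[r]$, using only $\nu[r]$ and the states so far. Draw the action from $\beta(\cdot|\omega[r])$.

The *ideal* version of this process draws $k[r+1]$ directly from $q[r]$ on any frame where no such rule exists.

*Lemma 2:* In the ideal process, $k[r+1]$ has distribution $q[r]$ given the earlier states. Further, the state path through $k[r+1]$ is independent of $\nu[r]$.

*Proof:* Suppose the path through $k[r]$ is independent of the bag before $\omega[r]$ is added. This holds on the first frame. The event $\omega[r]$ is independent of this path and bag jointly, so the path is independent of the pair $(\nu[r],\omega[r])$. By exchangeability, $\omega[r]$ has distribution $\nu[r]$ given $\nu[r]$. Thus, given the path and $\nu[r]$, the next state has distribution $F_{k[r]}(\nu[r],\beta)=q[r]$. The same is true of a direct draw. Since $q[r]$ depends only on the path, both claims follow by induction. □

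### B. The Urns

Commands are generated by one urn per state. Urn $i$ holds $M_i$ balls labeled by states in $\mathcal N_i$. In state $i$, the command is the current composition of urn $i$. After the transition, one ball labeled with the new state is removed from that urn. By Lemma 2, the ideal process draws its successors without replacement.

For the analysis, let the command be $P_i(p)$ once urn $i$ is empty. Let $U_x(y)$ be the resulting probability of a path $y$ when the initial urn contents are $x$. The starting state is suppressed in this notation.

Let $\mu$ be the law under which the urns are independent and urn $i$ has multinomial contents with parameters $(M_i,P_i(p))$. Under $\mu$, the successors read from each urn are i.i.d., which is the standard array construction of a Markov chain [13]. Writing $P^*(y)$ for the informed probability of $y$, we have:

$$\sum_x\mu(x)U_x(y)=P^*(y) \tag{4}$$

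### C. Algorithm 1

Epoch $t\in\{1,2,\ldots\}$ has $n_t=t^{10}$ frames and starts on frame $u_t=n_1+\cdots+n_{t-1}$. Define:

$$\delta_t=t^{-1/2},\qquad n_t^+=(1+\delta_t)n_t,\qquad m_t=n_t+t^2$$

Let $\phi_t(x)=1$ for $x\le(1-\delta_t)^2$, and $\phi_t(x)=(1-\delta_t)/\sqrt x$ otherwise. Applying $\phi_t$ to eigenvalues, define:

$$A_t=V^{1/2}\,\phi_t\big(V^{-1/2}\Sigma V^{-1/2}\big)\,V^{-1/2}$$

Then $A_t\Sigma A_t^{\mathsf T}\preceq(1-\delta_t)^2V$, and:

$$\frac{V}{n_t^+}-\frac{A_t\Sigma A_t^{\mathsf T}}{m_t}\succeq\frac{\delta_tV}{n_t^+} \tag{5}$$

$$\operatorname{tr}\left[V^{-1}(I-A_t)\Sigma(I-A_t)^{\mathsf T}\right]=\sum_a\big(\sqrt{\lambda_a}-1+\delta_t\big)_+^2 \tag{6}$$

A Lipschitz scalar function is Lipschitz on symmetric matrices in the Frobenius norm. Hence $A_t(p)$ is locally Lipschitz in $p$, uniformly over $t\ge4$.

Outside $\mathcal P$, let $\beta_p$ be any fixed admissible policy. Start with empty urns. In epoch $t$:

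- **Seed the bag.** Let $\tilde p_t$ be the empirical distribution of $\omega[0],\ldots,\omega[u_t-1]$, with $\tilde p_1$ uniform. Empty the bag and insert $t^2$ artificial events, drawn i.i.d. from $\tilde p_t$.
- **Run the frames.** Use the bag and urns as above. Among rules that realize the command, select the one nearest to $\beta_{\tilde p_t,k[r]}$. If the current urn is empty or no such rule exists, *fall back* to $\beta_{\tilde p_t}$ for the rest of the epoch. Continue adding events to the bag in either case.
- **Refill the urns.** Let $\hat p_t$ be the final empirical distribution of the bag. Evaluating all matrices at $\tilde p_t$, draw a fresh centered Gaussian vector $W_t$ whose covariance is the left-hand side of (5), and compute:

$$Z=P(\tilde p_t)+A_tG\,(\hat p_t-\tilde p_t)+W_t \tag{7}$$

In the refill, urn $i$ is replaced by $M_i=\lceil n_t^+\pi_i(\tilde p_t)\rceil$ new balls. For each listed $j$, exactly $X_{ij}=\lfloor M_iZ_{ij}\rfloor$ of them get label $j$. The rest get the omitted label. If $\tilde p_t\notin\mathcal P$ or some count is negative, all urns are left empty.

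### D. Estimates for One Epoch

Suppose Assumptions 1 and 2 hold, and fix $p\in\mathcal P$. Constants may depend on $p$, and estimates are for sufficiently large $t$. A quantity is *negligible* if it is $O(e^{-ct})$ for some $c>0$.

Let $\mathcal F_t$ be the whole history before epoch $t$, including its urns but not its artificial events. Let $Y_t$ be the sequence of $n_t$ states entered during the epoch. We use three terms:

- Epoch $t$ is *typical* if $\|\tilde p_t-p\|$, $\|\hat p_t-p\|$, and $\|W_t\|$ are at most $t^{-4}$.
- The history $\mathcal F_t$ is *good* if epoch $t-1$ is typical and $\|\tilde p_t-p\|\le t^{-4}$.
- Epoch $t$ *succeeds* if there is no fallback and every rule used is within $t^{-1/3}$ of the corresponding informed rule.

Artificial events have weight at most $t^{-8}$ in $\hat p_t$. By Hoeffding's inequality [14] and the Gaussian tail bound, $\mathcal F_t$ is good except with negligible probability. On a good history, the urns used in epoch $t$ have compositions $P_i(p)+O(t^{-4})$. Since $n_t/n_{t-1}=1+O(1/t)$, their sizes satisfy:

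$$M_i\ge(1+\delta_t/2)\,n_t\pi_i(p) \tag{8}$$

Write $U^t$ for the path law $U_x$ of these urns. Let $\mu_0$ be the law of the empirical distribution of $m_t$ i.i.d. samples from $p$.

*Lemma 3:* Given a good $\mathcal F_t$, epoch $t$ succeeds except with negligible probability. Further, for all $y$ and $\nu$:

$$\Pr[\text{success},\,Y_t=y,\,\hat p_t=\nu\mid\mathcal F_t]\le e^{O(t^{-2})}\,U^t(y)\,\mu_0(\nu) \tag{9}$$

*Proof:* Drawing the artificial events from $\tilde p_t$ rather than $p$ multiplies any probability by at most $(1+O(t^{-4}))^{t^2}=e^{O(t^{-2})}$. If they are drawn from $p$, the algorithm agrees with the ideal process until a fallback. Lemma 2 now gives (9). It remains to bound the failure probability in the ideal process.

Arrange the balls of each urn in random order, and read successors in that order. Hoeffding's inequality also holds without replacement [14]. So, outside a negligible event:

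- Every $\nu[r]$ in the epoch is within $t^{-1/2}$ of $p$, because the bag has at least $t^2$ samples.
- Every final segment of at least $t^3$ balls of urn $i$ has composition within $1/t$ of $P_i(p)$.

Stop the process when an urn has fewer than $t^3$ balls, or when the command is more than $1/t$ from the informed row. For each $i$, irreducibility gives a solution $h$ to the Poisson equation:

$$h(k)-\sum_jP_{kj}(p)h(j)=1_{\{k=i\}}-\pi_i(p)$$

Sum this along the stopped path. The number of visits to $i$ is at most $n_t\pi_i(p)+O(n_t/t)$ plus a martingale with bounded increments. By Azuma's inequality, that martingale is at most $n_t/t$ outside a negligible event. By (8), every urn then retains at least a constant times $\delta_tn_t$ balls, which exceeds $t^3$.

Thus, outside a negligible event, neither stopping condition occurs. Lemma 1 with $\epsilon=t^{-1/2}$ then shows that the epoch succeeds. □

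Next consider the refill at the end of epoch $t$. From here on, $M_i$ and $\mu$ refer to the new urns. Write $x/M$ for the vector $(x_{ij}/M_i)$. With all matrices evaluated at the true $p$, define:

$$b=(I-A_t)G\,(\tilde p_t-p),\qquad \ell(x)=n_t^+\,b^{\mathsf T}V^{-1}\Big(\frac xM-P(p)-\frac b2\Big)$$

On a good history we have $b=O(t^{-4})$. Taylor's theorem and the Lipschitz property of $A_t$ give:

$$P(\tilde p_t)+A_t(\tilde p_t)G(\tilde p_t)(p-\tilde p_t)=P(p)+b+O(t^{-8}) \tag{10}$$

*Lemma 4:* Fix a good $\mathcal F_t$, and suppose $\hat p_t$ in (7) is drawn from $\mu_0$. Then for all $x$:

$$\Pr[X=x,\ \text{epoch $t$ is typical}]\le e^{\ell(x)+O(t^{-2})}\mu(x)$$

*Proof:* On a typical epoch, the bag counts $m_t\hat p_t$, the scaled noise $(M_iW_{t,ij})$, and the urn counts $X$ are within $O(t^6)$ of $m_tp$, $0$, and $(M_iP_{ij}(p))$, respectively. We use two facts in this range.

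First, consider a multinomial law with size of order $t^{10}$ and fixed positive cell probabilities. By Stirling's formula, its mass function equals the Gaussian density with the same mean and covariance, up to a factor $e^{O(t^{-2})}$. The leading error is the cubic term, of order $(t^6)^3/(t^{10})^2$.

Second, consider a Gaussian density whose covariance eigenvalues are at least a constant times $\delta_tt^{10}$. It changes by a factor $e^{O(t^{-3})}$ when its argument moves by $O(1)$. By (5), this applies to the scaled noise.

The vector $X$ is obtained from the bag counts by applying an affine map with bounded linear part, adding the scaled noise, and rounding. By the two facts, we may replace the noise probability of a rounding cell by a density, and then bound the sum over bag counts by a Gaussian integral. The probability in the lemma is therefore at most $e^{O(t^{-2})}g(x)$. Here $g$ is the density of $(M_iZ_{ij})$ when $\hat p_t$ is Gaussian with mean $p$ and covariance $C(p)/m_t$.

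In that case $Z$ is Gaussian with mean (10). By the choice of $W_t$, its covariance is $(V(p)+O(t^{-4}))/n_t^+$. Under $\mu$, the vector $x/M$ has mean $P(p)$ and a covariance of this same form. Apply the first fact to $\mu$, and divide the two Gaussian densities. At distance $O(t^{-4})$ from $P(p)$, the errors in the covariances and the mean change the log ratio by $O(t^{-2})$. The remaining term is $\ell(x)$. □

### E. Performance Theorem for Algorithm 1

*Theorem 1:* Suppose Assumptions 1 and 2 hold and Algorithm 1 is used. Then for every $p\in\mathcal P$:

(a) There is a finite constant $B(p)$ such that for all $R\ge1$:

$$D_R(p)\le\Lambda(p)\log R+B(p)$$

(b) With probability 1, the averages over frames of $T[r]$ and of each $y_l[r]$ converge to their steady state values under $\beta_p$.

(c) If every $\lambda_a(p)\le1$, the law of the infinite state path is absolutely continuous with respect to the informed law. Thus every probability 1 property of the informed chain is inherited.

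*Proof:* (Theorem 1 part (a)) Let $d_{t+1}$ be the expected relative entropy of the law of $Y_{t+1}$, given $(\mathcal F_t,Y_t)$, with respect to $P^*$. This conditioning includes all earlier states. By the chain rule and convexity, epoch $t+1$ contributes at most $d_{t+1}$ to $D_R(p)$.

Let $\mathcal E$ be the event that $\mathcal F_t$ and $\mathcal F_{t+1}$ are good and that epochs $t$ and $t+1$ succeed. Its complement has negligible probability. Apply (9) to epoch $t$, then Lemma 4, and then (9) to epoch $t+1$, summed over $\nu$. For good $\mathcal F_t$ this gives:

$$\Pr[\mathcal E,\,Y_t=y,\,X=x,\,Y_{t+1}=y'\mid\mathcal F_t]\le e^{\ell(x)+O(t^{-2})}\,U^t(y)\,\mu(x)\,U_x(y') \tag{11}$$

Condition on $(\mathcal F_t,Y_t)$, and let $\rho$ be the conditional probability of $\mathcal E^c$. Write the conditional law of $Y_{t+1}$ as $\sum_xQ_1(x,y')+Q_2(y')$. Here $Q_1$ is the part on $\mathcal E\cap\{X=x\}$, and $Q_2$ is the part on $\mathcal E^c$. By (4) and the log-sum inequality, the conditional relative entropy is at most:

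$$\sum_{x,y'}Q_1(x,y')\log\frac{Q_1(x,y')}{(1-\rho)\mu(x)U_x(y')}+\sum_{y'}Q_2(y')\log\frac{Q_2(y')}{\rho P^*(y')}$$

The second sum is at most $\rho\cdot O(n_{t+1})$, because $Q_2\le\rho$ and all rules are admissible. In the first sum, use (11) and $-(1-\rho)\log(1-\rho)\le\rho$. Taking expectations gives:

$$d_{t+1}\le\mathbb E[1_{\mathcal E}\,\ell(X)]+\mathbb E\left[1_{\mathcal E}\log\frac{U^t(Y_t)}{\Pr[Y_t\mid\mathcal F_t]}\right]+O(t^{-2})$$

The ratio inside the logarithm has mean at most 1. Since $\log z\le z-1$, the middle term is at most $\Pr[\mathcal E^c]$.

Define $X$ by the rounding formula even when a count is negative. On good histories, the second moment of $\ell(X)$ is at most polynomial in $t$. By the Cauchy-Schwarz inequality, we may replace $1_{\mathcal E}$ by the indicator that $\mathcal F_t$ is good, at negligible cost.

Given a good $\mathcal F_t$, the actual mean of $\hat p_t$ is $p+O(t^{-12})$. By (10), the mean of $X/M$ is then $P(p)+b+O(t^{-8})$. Hence:

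$$\mathbb E[\ell(X)\mid\mathcal F_t]=\tfrac12n_t^+\,b^{\mathsf T}V^{-1}b+O(t^{-2})$$

The quadratic form is nonnegative, so the indicator can be dropped. The vector $\tilde p_t$ has mean $p$ and covariance $C/u_t$. Using (6) and $n_t/u_t=O(1/t)$ yields:

$$d_{t+1}\le\frac{n_t^+}{2u_t}\sum_a\big(\sqrt{\lambda_a}-1+\delta_t\big)_+^2+O(t^{-2})=\Lambda(p)\log\frac{u_{t+1}}{u_t}+O(t^{-3/2})$$

The logarithms telescope and the errors are summable. The finitely many early epochs contribute a finite amount, by admissibility. Finally, $D_R(p)$ is nondecreasing in $R$ and $u_{t+1}/u_t\to1$, so the bound extends to all $R$. □

*Proof:* (Theorem 1 part (b)) By the Borel-Cantelli lemma, all but finitely many epochs succeed with probability 1. The rules used therefore converge to the informed rules.

Let $y_l^*$ be the informed steady state mean of $y_l$, and let $h$ solve the corresponding Poisson equation. Under the informed policy, let $f(k,\omega)$ be the conditional mean of:

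$$y_l[r]-y_l^*+h(k[r+1])-h(k[r]) \tag{12}$$

given $(k[r],\omega[r])=(k,\omega)$. The Poisson equation says that $\sum_\omega p(\omega)f(k,\omega)=0$ for each $k$.

Under Algorithm 1, the mean of (12) given the past and $\omega[r]$ is $f(k[r],\omega[r])+o(1)$. Also, $f(k[r],\omega[r])$ is a bounded martingale difference. Two applications of the martingale strong law show that the average of (12) tends to 0. The $h$ terms telescope, which proves the claim for $y_l$. The proof for $T$ is the same. □

*Proof:* (Theorem 1 part (c)) Here $\sup_RD_R(p)<\infty$. Under the informed law, the likelihood ratios form a martingale bounded in $L\log L$. This martingale is uniformly integrable, and its limit is the required density. □

Setting $A_t=0$ fills the urns from the old estimate alone. The same proof then gives the coefficient $\frac12\sum_a\lambda_a$. In the sleep scheduling example with $\theta=1/2$, that coefficient is $0.75$, while $\Lambda\approx0.025$.

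## IV. A Matching Converse

The converse rests on one constraint: the states cannot contain more Fisher information about $p$ than the events that produced them. It does not use Assumption 2. When that assumption fails, we do not know the optimal coefficient.

*Theorem 2:* Suppose Assumption 1 holds. For every universal controller and Lebesgue almost every $p\in\mathcal P$:

$$\limsup_{R\to\infty}\frac{D_R(p)}{\log R}\ge\Lambda(p)$$

*Proof:* Suppose not. Then there are $\kappa>0$, an integer $R_0$, and a set $E\subseteq\mathcal P$ of positive measure such that:

$$\Lambda(p)>\kappa,\qquad D_R(p)\le\kappa\log R\qquad\forall p\in E,\ R\ge R_0 \tag{13}$$

Let $p_0\in E$ be a Lebesgue density point of $E$. Choose affine coordinates $\theta$ for $p$ in which $J_e(p_0)$ is the identity and $J_s(p_0)$ is diagonal. Below, $a$ ranges over the coordinates whose diagonal entry $\lambda_a$ exceeds 1. Put $\tau_a=\sqrt{\lambda_a}-1$.

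**Choice of parameters.** Fix $\eta\in(0,1)$. Choose a bounded, smooth, odd function $\psi$ with $0\le\psi'\le1$ such that, for a standard Gaussian $N$ and all $a$:

$$\sqrt{\lambda_a}\,\mathbb E[\psi'(N)]>\sqrt{\lambda_a}-\eta$$

Next fix $\delta\in(0,1)$. Let $w(\theta)$ be a fixed smooth bump density, rescaled to a small ball around $p_0$. Since $p_0$ is a density point, we can make the ball small enough that $w$ gives $E^c$ mass at most $\delta^2$. The letter $B$ denotes constants that may depend on $\psi$ and $\kappa$, but not on $\delta$ or the radius of the ball.

For this proof, redefine the epochs by $u_0=1$, $n_t=\lceil\delta u_t\rceil$, and $u_{t+1}=u_t+n_t$. For a quantity indexed by $t$, let $\langle\cdot\rangle$ denote its expectation under the controller, averaged over $\theta\sim w$ and over $t\in\{0,\ldots,H-1\}$. In statements about these averages, $o(1)$ refers to $H\to\infty$.

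**The controller's score.** The probability of any finite state path is a polynomial in $\theta$. It is either positive throughout $\mathcal P$ or identically zero. Let $S_t$ be the gradient of its logarithm for the observed path through $k[u_t]$, and define:

$$\xi_{t,a}=\frac{S_{t,a}}{\sqrt{u_t}},\qquad \zeta_{t,a}=\frac{S_{t+1,a}-S_{t,a}}{\sqrt{n_t}}$$

The controller does not depend on $\theta$. Hence $S_t$ is the conditional expectation, given the path, of the score of the first $u_t$ events. That score is a sum of bounded i.i.d. vectors with mean zero and covariance $J_e$. For a small enough ball, Jensen's inequality gives:

$$\mathbb E[\xi_{t,a}^2]\le1+\eta,\qquad\mathbb E\|\xi_t\|^3\le B \tag{14}$$

The sequence $S_t$ is a martingale. Writing $f_t=\mathbb E[\xi_{t,a}^2]$, we have:

$$\mathbb E[\zeta_{t,a}^2]=\frac{u_{t+1}f_{t+1}-u_tf_t}{n_t}=f_{t+1}+\frac{u_t}{n_t}(f_{t+1}-f_t)$$

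Since $u_t/n_t\to1/\delta$ and $f_t$ is bounded, the last term averages to zero. Thus:

$$\langle\zeta_a^2\rangle\le1+\eta+o(1) \tag{15}$$

**The informed score.** Let $S_t^*$ be the sum of $\nabla_\theta\log P_{k[r]k[r+1]}$ over the frames of epoch $t$. This is well defined, because (13) excludes transitions outside the sets $\mathcal N_i$. Define:

$$z_{t,a}=\psi\left(\frac{S^*_{t,a}}{\sqrt{\lambda_an_t}}\right),\qquad v_{t,a}=-\frac1{\sqrt{n_t}}\frac{\partial z_{t,a}}{\partial\theta_a}$$

Both are bounded in absolute value by $B$ on every path.

Suppose for a moment that epoch $t$ follows the informed chain, from any starting state. By the central limit theorem and the law of large numbers for irreducible finite chains [13], $S_t^*/\sqrt{n_t}$ tends in law to a centered Gaussian with covariance $J_s(\theta)$. Also, $-n_t^{-1}\partial S^*_{t,a}/\partial\theta_a$ tends in probability to $J_s(\theta)_{aa}$. At $p_0$, the arguments of $\psi$ become independent standard Gaussians. By continuity, on a small enough ball the informed expectations $\mathbb E^*$ satisfy:

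$$\lim_t\mathbb E^*[z_t]=0,\qquad\lim_t\mathbb E^*[z_tz_t^{\mathsf T}]\preceq(1+\eta)I,\qquad\lim_t\mathbb E^*[v_{t,a}]\ge\sqrt{\lambda_a}-\eta \tag{16}$$

Return to the controller. Let $d_t(\theta)$ be the expected relative entropy of epoch $t$, given all earlier states, with respect to the informed chain. By (13) and the chain rule, uniformly on $E$:

$$\frac1H\sum_{t<H}d_t(\theta)\le\kappa\delta+o(1) \tag{17}$$

By the inequalities of Pinsker and Jensen, the average total variation distance between these two conditional laws is at most $\sqrt{\kappa\delta}+\delta^2+o(1)$. Combining this with (16) and bounded convergence gives:

$$\langle z_a^2\rangle\le1+\eta+B\sqrt\delta+o(1),\qquad\langle v_a\rangle\ge\sqrt{\lambda_a}-\eta-B\sqrt\delta-o(1) \tag{18}$$

**Integration by parts.** Differentiating a finite sum over paths gives:

$$\frac1{\sqrt{n_t}}\frac{\partial}{\partial\theta_a}\mathbb E[z_{t,a}]=\sqrt{\frac{u_t}{n_t}}\,\mathbb E[\xi_{t,a}z_{t,a}]+\mathbb E[\zeta_{t,a}z_{t,a}]-\mathbb E[v_{t,a}]$$

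Integrate against $w$. After the derivative is moved onto $w$, the left-hand side tends to zero, because $z$ is bounded and $n_t\to\infty$. Now use $\zeta z\le(\zeta^2+z^2)/2$ with (15) and (18):

$$\langle\xi_az_a\rangle\ge\sqrt\delta\,\big(\tau_a-2\eta-B\sqrt\delta\big)-o(1) \tag{19}$$

Thus the earlier states are correlated with the next epoch in a way that they would not be under the informed chain.

**The cost of this correlation.** Define $\Phi_t=\sqrt\delta\sum_a\tau_a\xi_{t,a}z_{t,a}$. Given the earlier states, $\xi_t$ is fixed. The variational formula for relative entropy gives:

$$d_t(\theta)\ge\mathbb E[\Phi_t]-\mathbb E\left[\log\mathbb E^*[e^{\Phi_t}]\right]$$

Taylor's theorem for the log moment generating function gives:

$$\log\mathbb E^*[e^{\Phi_t}]\le\mathbb E^*[\Phi_t]+\tfrac12\mathbb E^*[\Phi_t^2]+2\max|\Phi_t|^3$$

where the maximum is over paths in epoch $t$. By (14) and (16):

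$$d_t(\theta)\ge\mathbb E[\Phi_t]-\frac\delta2(1+\eta)^2\sum_a\tau_a^2-B\delta^{3/2}-\epsilon_t(\theta)$$

Here $\epsilon_t(\theta)$ is bounded and tends to zero for each $\theta$.

Integrate against $w$ over $E$, and average over $t<H$. Since $|\mathbb E[\Phi_t]|\le B$, restoring $E^c$ on the right-hand side costs at most $B\delta^2$. Apply (17) and (19), let $H\to\infty$, and divide by $\delta$:

$$\kappa\ge\sum_a\tau_a(\tau_a-2\eta)-\frac{(1+\eta)^2}2\sum_a\tau_a^2-B\sqrt\delta$$

Letting $\delta\to0$ and then $\eta\to0$ gives $\kappa\ge\Lambda(p_0)$. This contradicts (13). □
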